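# Efficiency and optimality of a quantum orthogonal super greedy algorithm under the restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many queries to a dictionary a quantum algorithm needs in order to find a near-best sparse approximation. Let $\Phi$ be an $M\times N$ matrix whose restricted isometry constant of order $An$ is at most $\delta<1$, where $A$ depends only on $\delta$. We first show that an orthogonal super greedy algorithm with variable step size and quantum selection returns, with probability at least $2/3$, an $n$-term approximant whose error is within a constant factor of the best one. It makes $O(n\sqrt N+nM)$ queries to the entries of $\Phi$, however small the best error is. If a query returns a whole column, then $O(\sqrt{NnL})$ queries suffice to compete with any $n$-sparse vector whose nonzero moduli occupy at most $L$ dyadic intervals. We then prove lower bounds for all quantum algorithms, the main one for Gaussian matrices and noiseless data. For $N\ge Cn$ and $M\ge Cn\log(N/n)$, with $C$ depending on $\delta$, the column query complexity has exact order $\min\{N,\sqrt{NnL}\}$. If also $M\le\sqrt N$, the entry query complexity of near-best $n$-term approximation has exact order $n\sqrt N$.

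**Keywords:** Orthogonal super greedy algorithm; Restricted isometry property; Lebesgue-type inequality; Compressed sensing; Quantum query complexity

## 1 Introduction

Greedy algorithms build a sparse approximation by repeatedly searching a dictionary for atoms that correlate with the residual. For a large dictionary this search is the main expense. The orthogonal super greedy algorithm OSGA($s$) of Liu and Temlyakov [1] tries to reduce it by taking $s$ atoms from each search, where the orthogonal greedy algorithm (OGA) takes one.

Wei and Ye [2] proved a Lebesgue-type inequality for OSGA($s$) under the restricted isometry property (RIP). Their theorem uses $88n$ iterations to compete with the best $n$-term approximation, whatever the value of $s$. It therefore leaves open how much work can be saved by selecting many atoms at once, and whether another method could save more.

We answer these questions in the quantum query model. A classical algorithm has to inspect a fixed proportion of the $N$ atoms, even when the target is itself an atom. Quantum search finds one marked item with $O(\sqrt N)$ queries and $s$ marked items with $O(\sqrt{sN})$ queries [3]. Joint selection is thus cheaper than successive selection, and the cost can be sublinear in $N$.

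In Sect. 2 we introduce a quantum OSGA that adjusts its own step size. Under the RIP of order proportional to $n$, it satisfies a Lebesgue-type inequality with probability at least $2/3$ after $O(n\sqrt N+nM)$ entry queries. The bound has no logarithmic factor and does not depend on the accuracy reached.

In Sect. 3 we show that no quantum algorithm improves on this by more than a constant factor when $Cn\log(N/n)\le M\le\sqrt N$ and $N\ge Cn$. We also find the exact order of complexity for column queries, without the restriction $M\le\sqrt N$. The reason for the lower bound is that atoms with comparable coefficients can be sought together, whereas atoms on widely separated scales have to be found in turn.

## 2 The efficiency of the quantum OSGA

Let $\Phi$ be a real $M\times N$ matrix with columns (atoms) $\phi_1,\dots,\phi_N$, not necessarily normalized. All vector norms are Euclidean. The restricted isometry constant $\delta_k$ [4] is the least number such that

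$$(1-\delta_k)\|z\|^2\le\|\Phi z\|^2\le(1+\delta_k)\|z\|^2 \tag{2.1}$$

for all $k$-sparse $z$. We write $P_\Lambda$ for the orthogonal projection onto $\operatorname{span}\{\phi_i:i\in\Lambda\}$, and $x_\Lambda$ for the vector equal to $x$ on $\Lambda$ and to zero elsewhere. The best $n$-term error of $f\in\mathbb R^M$ is

$$\sigma_n(f):=\min\{\|f-\Phi x\|: x\text{ is }n\text{-sparse}\}.$$

For $1\le L\le n\le N$, let $X_{n,L}$ be the class of $n$-sparse vectors whose nonzero moduli lie in at most $L$ of the intervals $[2^\ell,2^{\ell+1})$, $\ell\in\mathbb Z$. Up to normalization, this way of counting scales is the profile of Needell and Tropp [5]. The class $X_{n,n}$ consists of all $n$-sparse vectors.

The target $f$ is known to the algorithm. The entries of $\Phi$ are stored with $b$ binary digits, and none of our bounds depends on $b$. They are accessed through one of the unitary maps

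$$|j,i,z\rangle\mapsto|j,i,z\oplus\Phi_{ji}\rangle\quad\text{(entry query)},\qquad |i,z\rangle\mapsto|i,z\oplus\phi_i\rangle\quad\text{(column query)}.$$

As usual in query complexity, all other operations are free, including exact arithmetic on known data. We make no claim about gate counts.

Fix $\delta\in(0,1)$. The constants $C_1,C_2,\dots$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\delta$. Put

$$B:=\frac{2}{\sqrt{1-\delta}},\qquad a:=\frac1{4B^2},\qquad \kappa:=\sqrt{1-a/8}.$$

Algorithm 1 uses a procedure SELECT, constructed in Sect. 2.3, and a constant $A_0$, fixed in Sect. 2.4.

---

**Algorithm 1** Quantum Orthogonal Super Greedy Algorithm (QOSGA)

**Input:** $f$, $n$, $L$, and query access to $\Phi$.

**Step 1:** Set $\Lambda:=\emptyset$, $r:=f$, $s:=1$.

**Step 2:** If $r=0$, stop. Otherwise propose a trial of size $s$. Stop if the sum of all sizes proposed so far exceeds $A_0n$, or if the sum of their square roots exceeds $A_0\sqrt{nL}$.

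**Step 3:** Perform the trial: set $I:=\mathrm{SELECT}(r,s)$, read the atoms indexed by $I$, and compute $r':=f-P_{\Lambda\cup I}f$.

**Step 4:** If $\|r'\|\le\kappa\|r\|$, set $\Lambda:=\Lambda\cup I$, $r:=r'$, $s:=1$. Otherwise set $s:=\min\{2s,n\}$. Return to Step 2.

**Output:** Write $P_\Lambda f=\Phi z$ with $z$ supported on $\Lambda$. Return the vector $\hat x$ formed by the $n$ entries of $z$ of largest modulus.

---

We recall the related results. Under the RIP of order proportional to $n$, the OGA reaches the error $C\sigma_n(f)$ in $O(n)$ iterations; see Zhang [6] and Cohen, Dahmen and DeVore [7]. The bounds for OSGA($s$) in [2, 8] also use at least $n$ iterations, and in the presence of noise they assume the RIP of order at least $sn$. Xu [9] studied recovery in $O(n/s)$ iterations for slowly decaying signals, and observed numerically that rapidly decaying signals resist this acceleration. All these algorithms read the whole matrix.

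On the quantum side, Bellante and Zanero [10] gave a quantum matching pursuit. Bellante, Vanerio and Zanero [11] gave a quantum OGA for targets supplied as quantum states, with support recovery under an incoherence assumption. Chen and de Wolf [12] solved least squares over the unit $\ell_1$ ball, with bounded data and additive loss $\epsilon$, using $\tilde O(\sqrt N/\epsilon^2)$ queries, and proved the lower bound $\Omega(\sqrt N/\epsilon^{3/2})$. For a sign matrix and $n$ equal coefficients, constant relative accuracy corresponds to $\epsilon\asymp1/n$. Their upper bound then becomes $\tilde O(n^2\sqrt N)$, and it grows polynomially with any further accuracy.

Our result is the following.

**Theorem 2.1** *For every $\delta\in(0,1)$ there are constants $A_0$ and $A$ with the following property. Suppose that $\delta_{An}\le\delta$. For every $f\in\mathbb R^M$ and every $x\in X_{n,L}$, with probability at least $2/3$ the $n$-sparse output of the QOSGA satisfies*

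$$\|f-\Phi\hat x\|\le\frac{16}{\sqrt{1-\delta}}\,\|f-\Phi x\| \tag{2.2}$$

*and*

$$\|\hat x-x\|\le\frac{10}{\sqrt{1-\delta}}\,\|f-\Phi x\|. \tag{2.3}$$

*The algorithm can be run with $O(n\sqrt N+nM)$ entry queries, or with $O(\sqrt{NnL})$ column queries.*

For $L=n$, inequality (2.2) is the Lebesgue-type inequality

$$\|f-\Phi\hat x\|\le16(1-\delta)^{-1/2}\sigma_n(f).$$

If $f=\Phi x+e$, then (2.3) gives stable recovery without knowledge of $\|e\|$, and exact recovery when $e=0$. The failure probability in (2.2) drops to $p$ if we keep the best of $O(\log(1/p))$ runs.

The variable step size matters here. A useful correlation may have relative size $n^{-1/2}$. With one atom per step, the tools below would give only $O(n^{3/2}\sqrt N)$ entry queries or $O(n\sqrt N)$ column queries for the selection.

### 2.1 Preliminary

We use two known quantum procedures. Subroutines may be called in superposition and may be inverted.

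**Lemma 2.1** (Høyer, Mosca and de Wolf [13]) *Suppose that each of $m$ subroutines computes a bit with error probability at most $1/10$. There is a quantum algorithm that makes $O(\sqrt m)$ calls and, if some bit equals $1$, returns the index of such a bit with probability at least $2/3$.*

By imposing a cutoff, we may assume that the bound on the number of calls holds for arbitrary subroutines.

**Lemma 2.2** (Kothari and O'Donnell [14]) *Let $Y$ be a real random variable on a finite probability space with weights $p_j$. Suppose that we can prepare $\sum_j\sqrt{p_j}\,|j\rangle$ and evaluate $Y(j)$. For $t\ge1$, a quantum algorithm using these operations $O(t)$ times estimates $\mathbb EY$ within $\sqrt{\operatorname{Var}Y}/t$ with probability at least $2/3$.*

Taking the median of a fixed number of runs raises this probability to $9/10$.

If $\delta_{|I|}<1$, the submatrix of $\Phi$ indexed by $I$ has norm at most $\sqrt2$. Hence

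$$\sum_{i\in I}\langle r,\phi_i\rangle^2\le2\|P_Ir\|^2\le2\|r\|^2,\qquad r\in\mathbb R^M. \tag{2.4}$$

For $r\ne0$ we write $c_i(r):=\langle r,\phi_i\rangle/\|r\|$.

### 2.2 Reduction of the residual

The next two lemmas are in the spirit of the scale-by-scale analysis of [6, 7]. The first bounds the number of atoms needed at a given size of the residual. The second adds up these numbers.

Fix $x\in X_{n,L}$ and put $\sigma:=\|f-\Phi x\|$. For $0\le m\le n$, let $t_m$ be the norm of $x$ after its $m$ entries of largest modulus have been removed. For $t,\rho>0$ define

$$k(t):=\min\{m:t_m\le t\},\qquad d(\rho):=k(\rho/8)-k(B\rho)=\#\{m:\rho/8<t_m\le B\rho\}.$$

**Lemma 2.3** *Suppose that $\delta_{|\Lambda|+n}\le\delta$. Let $r=f-P_\Lambda f$ and assume $\rho:=\|r\|>4\sigma$. Then there is a set $J$ with*

$$|J|\le d(\rho),\qquad\sum_{i\in J}c_i(r)^2\ge a.$$

*In particular, $1\le d(\rho)\le n$.*

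*Proof* Write $P_\Lambda f=\Phi z$ with $z$ supported on $\Lambda$. By (2.1),

$$\|x-x_\Lambda\|\le\|x-z\|\le\frac{\rho+\sigma}{\sqrt{1-\delta}}\le\frac58B\rho. \tag{2.5}$$

Let $\Gamma$ index the $k(\rho/8)$ largest entries of $x$, so that $\|x-x_\Gamma\|\le\rho/8$. Then

$$\|x-x_{\Gamma\cap\Lambda}\|\le\|x-x_\Gamma\|+\|x-x_\Lambda\|\le B\rho .$$

It follows that $|\Gamma\cap\Lambda|\ge k(B\rho)$. Thus $J:=\Gamma\setminus\Lambda$ has at most $d(\rho)$ elements.

The residual is orthogonal to the atoms indexed by $\Lambda$, and $\|x_J\|\le B\rho$ by (2.5). Therefore

$$\begin{aligned}\rho^2=\langle r,f\rangle&=\langle r,\Phi x_J\rangle+\langle r,\Phi(x-x_\Gamma)\rangle+\langle r,f-\Phi x\rangle\\&\le B\rho^2\Big(\sum_{i\in J}c_i(r)^2\Big)^{1/2}+\frac{\sqrt2}{8}\rho^2+\frac14\rho^2 .\end{aligned}$$

The last two terms add up to less than $\rho^2/2$, and the claim follows. □

**Lemma 2.4** *If positive numbers $\rho_p$ satisfy $\rho_{p+1}\le\kappa\rho_p$, then*

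$$\sum_pd(\rho_p)\le C_1n,\qquad\sum_p\sqrt{d(\rho_p)}\le C_1\sqrt{nL}. \tag{2.6}$$

*Proof* An index $m$ is counted in $d(\rho)$ only if $t_m/B\le\rho<8t_m$. This interval contains $O(1)$ of the numbers $\rho_p$, and at most $n$ of the $t_m$ are positive. This proves the first inequality.

For the second, assign each $m$ with $t_m>0$ to the dyadic interval containing the $(m+1)$-st largest modulus of $x$. This gives at most $L$ groups of consecutive indices. Consider a group of size $w$ belonging to $[\lambda,2\lambda)$, and let $d'(\rho)$ be its contribution to $d(\rho)$. Put $\mu:=\lambda\sqrt w$.

The smallest index $m$ counted in $d'(\rho)$ satisfies $d'(\rho)\lambda^2\le t_m^2\le B^2\rho^2$. Hence

$$\sum_{\rho_p\le\mu}\sqrt{d'(\rho_p)}\le\frac B\lambda\sum_{\rho_p\le\mu}\rho_p\lesssim\sqrt w .$$

Let $t_*$ be the least value of $t_m$ in the group and put $v:=\max\{\mu,t_*\}$. All values of $t_m$ in the group lie in $[t_*,t_*+2\mu]$. If $\rho>\mu$ and $d'(\rho)>0$, it follows that $v/B\le\rho\le24v$. Only $O(1)$ of the $\rho_p$ lie in this range, and each has $d'(\rho_p)\le w$.

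Thus $\sum_p\sqrt{d'(\rho_p)}\lesssim\sqrt w$. We sum over the groups, using the subadditivity of the square root and then the Cauchy–Schwarz inequality. □

### 2.3 Quantum selection

An estimated correlation cannot be compared reliably with a threshold close to it. The RIP implies that few atoms are in this position, so the standard device of random hashing isolates the atoms that we want.

**Lemma 2.5** *Let $r\ne0$ be known and let $s\ge1$. There is a procedure $\mathrm{SELECT}(r,s)$ that returns a set $I$ with $|I|\le C_2s$, using $O(s\sqrt N)$ entry queries or $O(\sqrt{sN})$ column queries, with the following property. If $\delta_{C_2s}\le\delta$ and some set $J$ with $|J|\le s$ satisfies $\sum_{i\in J}c_i(r)^2\ge a$, then with probability at least $3/4$*

$$\sum_{i\in I}c_i(r)^2\ge a/4. \tag{2.7}$$

*Proof* Put $\tau:=\sqrt{a/(2s)}$, $K:=\lceil16/a\rceil s$ and $C_2:=30\lceil16/a\rceil$. Call $i$ *heavy* if $|c_i(r)|\ge\tau$ and *light* if $|c_i(r)|<\tau/2$. At most $K$ indices are not light, since otherwise $(K+1)\tau^2/4>2$ would contradict (2.4).

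We need a test that accepts heavy indices and rejects light ones, with error probability at most $1/10$. With column queries, two queries suffice to compute $c_i(r)$ and erase the column. With entry queries, we define on the support of $r$

$$p_j:=\frac{r_j^2}{\|r\|^2},\qquad Y_i(j):=\frac{\|r\|\,\Phi_{ji}}{r_j}.$$

Then $\mathbb EY_i=c_i(r)$ and $\mathbb EY_i^2\le\|\phi_i\|^2\le2$. Preparing the weights needs no query. By Lemma 2.2, $O(1/\tau)=O(\sqrt s)$ entry queries estimate $c_i(r)$ within $\tau/4$ with probability at least $9/10$. We accept when the estimate has modulus at least $3\tau/4$.

Distribute the $N$ indices independently and uniformly among $10K$ buckets, and apply Lemma 2.1 with this test to each nonempty bucket. Do this three times independently, and let $I$ consist of all the indices returned. Then $|I|\le30K=C_2s$. The square roots of the bucket sizes add up to at most $\sqrt{10KN}$. So the number of tests is $O(\sqrt{sN})$, which gives both query bounds.

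Fix a heavy index. With probability at least $9/10$, all other indices in its bucket are light. In that case the hypothesis of Lemma 2.1 holds in this bucket, and the index is returned with probability at least $2/3$. It is therefore missed in all three runs with probability at most $(2/5)^3<1/8$.

The heavy indices of $J$ satisfy $\sum c_i(r)^2\ge a-s\tau^2=a/2$. By Markov's inequality, more than half of this sum is missed with probability at most $1/4$. This proves (2.7). □

### 2.4 Lebesgue-type inequality for the QOSGA

We now prove Theorem 2.1. We may take $C_1$ to be a positive integer. Set $A_0:=36C_1$ and $A:=C_2A_0+2$.

The sizes of the trials performed add up to at most $A_0n$. Hence $|\Lambda\cup I|\le C_2A_0n$ at all times, and $\delta_{An}\le\delta$ covers every use of the RIP below. By Lemma 2.5 and the two budgets in Step 2, the numbers of entry and column queries are at most constant multiples of

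$$\sum(s\sqrt N+sM)\lesssim n\sqrt N+nM\qquad\text{and}\qquad\sum(\sqrt{sN}+s)\lesssim\sqrt{NnL},$$

respectively. In the second sum we used $s\le N$.

A *phase* is a maximal run of proposals with the same residual. It is *active* if the norm $\rho$ of this residual exceeds $4\sigma$. The active phases come first, and their residual norms $\rho_p$ satisfy $\rho_{p+1}\le\kappa\rho_p$.

Condition on the history up to the start of an active phase, and put $d:=d(\rho)$. By Lemmas 2.3 and 2.5, each trial of size $s\ge d$ achieves (2.7) with probability at least $3/4$. It then ends the phase, because (2.4) gives

$$\|r'\|^2\le\|r\|^2-\|P_Ir\|^2\le(1-a/8)\|r\|^2 .$$

The proposed sizes below $d$ are distinct powers of two. Number the remaining proposals of the phase by $j=0,1,\dots$. Proposal $j$ has size at most $2^{j+1}d$ and is made with probability at most $4^{-j}$. Summing geometric series, we find that the expected sum of the proposed sizes is at most $6d$. The expected sum of their square roots is at most $6\sqrt d$.

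By Lemma 2.4, the corresponding sums over all active phases have expectations at most $6C_1n$ and $6C_1\sqrt{nL}$. Each exceeds its budget with probability at most $1/6$. Hence, with probability at least $2/3$, the algorithm does not stop during an active phase, and the final residual satisfies $\|r\|\le4\sigma$.

On this event $\|z-x\|\le5\sigma/\sqrt{1-\delta}$. Since $\hat x$ is a best $n$-sparse approximation of $z$, we have $\|\hat x-x\|\le2\|z-x\|$, which is (2.3). Finally,

$$\|f-\Phi\hat x\|\le\sigma+\sqrt2\,\|\hat x-x\|\le\frac{16\sigma}{\sqrt{1-\delta}}.$$

This proves Theorem 2.1. □

## 3 Optimality of the quantum OSGA

We turn to arbitrary quantum algorithms. Finding $n$ marked items among $N\ge 2n$ takes order $\sqrt{Nn}$ queries [3, 15], so one might hope to find a support of size $n$ at this cost. The next theorem shows that a further factor $\sqrt L$ is necessary, up to the cost of reading every column.

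**Theorem 3.1** *Let $n=wL\le N$ and $M\ge1$, and put $\varepsilon:=(1000Mn^3)^{-1}$. Let $\Phi$ have independent $N(0,1/M)$ entries. Independently, let $x$ be uniformly distributed among the vectors that take each of the values $\varepsilon,\varepsilon^2,\dots,\varepsilon^L$ exactly $w$ times and vanish elsewhere. Suppose that a quantum algorithm receives $y=\Phi x$ exactly, makes $T$ column or entry queries to $\Phi$ rounded to any fixed finite grid, and returns $x$ with probability at least $1/2$. Then*

$$T\ge\frac1{96}\min\{N,\sqrt{NnL}\}-n .$$

Sequential searches also occur in the work of Chung, Guo, Liu and Qian on function inversion [16], where the challenges are released one at a time. Here all the data are available from the start, so the necessity of an order has to be proved.

Sections 3.1 and 3.2 contain the proof. In Sect. 3.3 we deduce the query complexity of sparse approximation under the RIP.

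### 3.1 Growth of a weight under queries

Let $g_1,\dots,g_N$ be independent random vectors with a common law $\nu$ on $\mathbb R^M$. We allow any query of the form

$$|i\rangle|\psi\rangle\mapsto|i\rangle\,U(g_i)|\psi\rangle, \tag{3.1}$$

where the unitary $U(v)$ depends measurably on $v$. This includes column queries and entry queries.

A *record* is a family $D=(v_i)_{i\in I}$ of vectors indexed by a set $I\subseteq\{1,\dots,N\}$, and $|D|:=|I|$. For $i\notin I$, let $D+(i,v)$ be the record obtained by adding $v$ at the index $i$.

The following lemma uses Zhandry's recording technique [17], in the form for product measures due to Hamoudi and Magniez [18]. Measuring progress multiplicatively is an idea from [19].

**Lemma 3.1** *Let $W$ be a bounded measurable function of records such that $W(\emptyset)=1$ and $W(D+(i,v))\ge W(D)$. Suppose that*

$$\int W(D+(i,v))\,d\nu(v)\le(1+\eta)W(D) \tag{3.2}$$

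*whenever $|D|<T+n$ and $i$ is absent from $D$. If an algorithm makes $T$ queries (3.1) and returns a set $\hat I$ of $n$ indices, then*

$$\mathbb E\,W\big((g_i)_{i\in\hat I}\big)\le\exp\big(12(T+n)\sqrt\eta\big).$$

*Proof* Add to $(\mathbb R^M,\nu)$ a point $\bot$ of mass one, and let $\mathcal K$ be the $L_2$ space of the resulting measure. We regard elements of $\mathcal K^{\otimes N}$ as functions of a record, with $\bot$ marking an absent index. Put

$$\zeta:=\mathbf 1_{\{\bot\}}-\mathbf 1_{\mathbb R^M},\qquad S:=\mathrm{Id}-\zeta\zeta^* .$$

Since $\|\zeta\|^2=2$, the operator $S$ is a unitary involution exchanging the two indicator functions. Let $S_i$ denote $S$ acting on the $i$-th factor. For a function $\Psi$ of records with values in the state space of the algorithm, write $\|\Psi\|_W:=\|W^{1/2}\Psi\|$.

We claim that

$$\|S_i\Psi\|_W\le e^{3\sqrt\eta}\|\Psi\|_W \tag{3.3}$$

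if $\Psi$ is supported on records with fewer than $T+n$ entries outside $i$. To see this, fix the part $D$ of the record outside $i$. Put $\omega(\bot):=1$ and $\omega(v):=W(D+(i,v))/W(D)$. Since $\omega\ge1$,

$$(\omega^{-1/2}-1)^2\le(\omega^{1/2}-1)^2\le\omega-1 .$$

So (3.2) gives $\|\omega^{\pm1/2}\zeta-\zeta\|\le\sqrt\eta$. The operator

$$\omega^{1/2}S\omega^{-1/2}=\mathrm{Id}-(\omega^{1/2}\zeta)(\omega^{-1/2}\zeta)^*$$

therefore differs from $S$ by at most $2\sqrt{2\eta}+\eta$ in norm. Its norm is at most $e^{3\sqrt\eta}$, and integration over $D$ proves (3.3).

We may assume that the algorithm is unitary, with a final measurement given by orthogonal projections $\Pi_I$. Let $\Psi_t$ be its state after $t$ queries and the operations that follow them. We regard it as a function of $(g_1,\dots,g_N)$, extended by zero to incomplete records. Put $U(\bot):=\mathrm{Id}$ and $\tilde\Psi_t:=S_1\cdots S_N\Psi_t$.

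The initial state does not depend on the $g_i$. Hence $\tilde\Psi_0$ is supported on the empty record and $\|\tilde\Psi_0\|_W=1$. Operations other than queries preserve both the support and the weighted norm.

On the subspace where the index register equals $i$, a query acts on $\tilde\Psi_t$ as $S_iU(v_i)S_i$. This changes the record only at $i$, so $\tilde\Psi_t$ is supported on records with at most $t$ entries. The middle factor acts pointwise in the record and preserves $\|\cdot\|_W$. Applying (3.3) on each of these orthogonal subspaces, we obtain

$$\|\tilde\Psi_T\|_W\le e^{6T\sqrt\eta}.$$

For $|I|=n$, let $F_I(D)$ be $W(D|_I)$ if all indices of $I$ are present in $D$, and zero otherwise. Then $F_I\le W$, and $F_I$ commutes with $S_i$ for $i\notin I$. Using (3.3) another $n$ times, we get

$$\begin{aligned}\mathbb E\,W\big((g_i)_{i\in\hat I}\big)&=\sum_I\|F_I^{1/2}\Pi_I\Psi_T\|^2=\sum_I\Big\|F_I^{1/2}\Big(\prod_{i\in I}S_i\Big)\Pi_I\tilde\Psi_T\Big\|^2\\&\le e^{6n\sqrt\eta}\sum_I\|\Pi_I\tilde\Psi_T\|_W^2\le e^{(6n+12T)\sqrt\eta}.\end{aligned}$$

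This proves the lemma. □

### 3.2 Lower bound for Gaussian matrices

We prove Theorem 3.1. Suppose that

$$T+n\le\tfrac1{96}\min\{N,\sqrt{NnL}\}. \tag{3.4}$$

We show that the success probability is less than $1/2$.

After multiplying $\Phi$ and $y$ by $\sqrt M$, we may assume that the columns $g_1,\dots,g_N$ are standard Gaussian vectors, with law $\nu$. Divide $[n]:=\{1,\dots,n\}$ into $L$ consecutive *bands* of length $w$, and put $\xi_e:=\varepsilon^{\lceil e/w\rceil}$ for $e\in[n]$. We generate $x=x(\pi)$ from a uniformly random injection $\pi:[n]\to[N]$ by setting $x_{\pi(e)}=\xi_e$.

We first treat the slightly noisy data

$$y=\sum_{e=1}^n\xi_eg_{\pi(e)}+\gamma g_0,\qquad0<\gamma\le\varepsilon^L, \tag{3.5}$$

where $g_0$ is a further independent standard Gaussian vector. At the end we let $\gamma\to0$.

Fix $y$. For $E\subseteq[n]$ and vectors $v=(v_e)_{e\in E}$, define

$$r_E:=y-\sum_{e\in E}\xi_ev_e,\qquad\beta_E^2:=\gamma^2+\sum_{e\notin E}\xi_e^2,\qquad h_E(v):=\frac{\exp(-\|r_E\|^2/(2\beta_E^2))}{(2\pi\beta_E^2)^{M/2}}.$$

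Thus $h_E(v)$ is the Gaussian density of the data at $y$, given that $g_{\pi(e)}=v_e$ for $e\in E$.

Put $R^2:=200nM$. Call $v$ *feasible* if

$$\|v_e\|\le R\quad(e\in E),\qquad\|r_E\|\le R\Big(\gamma+\sum_{e\notin E}\xi_e\Big).$$

By the triangle inequality, every subfamily of a feasible family is feasible. Let $u_E(v):=h_E(v)/h_\emptyset$ if $v$ is feasible, and $u_E(v):=0$ otherwise. We write $u_m:=u_{[m]}$.

The next lemma says that one unknown column hides all later bands.

**Lemma 3.2** *Let $1\le e\le m\le n$, and let $m'$ be the largest element of $[m]$ in the band of $e$. Then*

$$\int u_m(v_1,\dots,v_m)\,d\nu(v_e)\le2\,u_{m'-1}(v_1,\dots,v_{e-1},v_{e+1},\dots,v_{m'}).$$

*Proof* Put $E:=[m]\setminus\{e\}$, $E':=[m']\setminus\{e\}$ and $\xi:=\xi_e$. Convolution of Gaussian densities gives $\int h_{[m]}\,d\nu(v_e)=h_E$. Since feasibility passes to subfamilies, the left side is at most $u_E$. Since $\xi_e=\dots=\xi_{m'}$, the right side equals $2u_{E'}$. It remains to prove $h_E\le2h_{E'}$ when the family indexed by $E$ is feasible.

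The coefficients indexed by $E\setminus E'$ are at most $\varepsilon\xi$. Those outside $E'$, and also $\gamma$, are at most $\xi$. Therefore

$$\xi^2\le\beta_E^2\le\beta_{E'}^2\le\beta_E^2+n\varepsilon^2\xi^2,\qquad\|r_{E'}\|\le2nR\xi,\qquad\|r_{E'}-r_E\|\le nR\varepsilon\xi .$$

Using $\|r_{E'}\|^2-\|r_E\|^2\le2\|r_{E'}\|\,\|r_{E'}-r_E\|$, we obtain

$$\log\frac{h_E}{h_{E'}}\le\frac M2\log\frac{\beta_{E'}^2}{\beta_E^2}+\frac{\|r_{E'}\|^2-\|r_E\|^2}{2\beta_{E'}^2}\le\frac{Mn\varepsilon^2}2+2n^2R^2\varepsilon<0.41<\log2 .$$

This proves the lemma. □

We now construct the weight. If $u_0=0$, then all the $u_m$ vanish, and this $y$ contributes nothing to (3.7) below. So assume $u_0=1$. Put $\theta:=16/N$, and for $D=(v_i)_{i\in I}$ define

$$W(D):=\sum_{m=0}^n\theta^m\sum_{\substack{i_1,\dots,i_m\in I\\ \text{distinct}}}u_m(v_{i_1},\dots,v_{i_m}).$$

This function is bounded because $\gamma>0$. It does not decrease when an entry is added, and $W(\emptyset)=1$.

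To verify (3.2), let $|D|<T+n$ and $i\notin I$. The difference $W(D+(i,v))-W(D)$ is the sum over the sequences containing $i$. Consider such a sequence of length $m$, with $i$ in position $e$, and let $m'$ be as in Lemma 3.2. The sequence is determined by three data:

1. its first $m'$ terms with $i$ deleted, which form a sequence of length $m'-1$ in $I$;
2. the position $e$, which lies in the band of $m'$ and so has at most $w$ possible values;
3. its last $p=m-m'$ terms, for which there are at most $|D|^p$ choices.

By (3.4) we have $\theta|D|\le1/2$. Lemma 3.2 now gives

$$\int W(D+(i,v))\,d\nu(v)-W(D)\le2w\theta\sum_{p\ge0}(\theta|D|)^p\,W(D)\le\frac{64w}{N}W(D).$$

So (3.2) holds with $\eta=64w/N$. Moreover, (3.4) and $n=wL$ give $12(T+n)\sqrt\eta\le n$.

We may assume that the output $\hat x$ is always one of the vectors $x(\pi)$. Let $\mathbb E_y$ denote expectation when the algorithm receives the fixed vector $y$ and queries independent Gaussian columns unrelated to $y$. We apply Lemma 3.1 with $\hat I=\operatorname{supp}\hat x$ and keep only terms of length $n$ in $W$. This gives

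$$\theta^n\,\mathbb E_y\sum_{\pi:\,x(\pi)=\hat x}u_n(g_{\pi(1)},\dots,g_{\pi(n)})\le \exp(n). \tag{3.6}$$

Return to the experiment (3.5). Given $\pi$ and the columns, the data have density $h_{[n]}(g_{\pi(1)},\dots,g_{\pi(n)})$. Let $\mathcal F$ be the event that the family $(g_{\pi(e)})_{e\in[n]}$ is feasible. Then

$$\mathbb P(\hat x=x,\ \mathcal F)=\frac{(N-n)!}{N!}\int h_\emptyset\;\mathbb E_y\sum_{\pi:\,x(\pi)=\hat x}u_n(g_{\pi(1)},\dots,g_{\pi(n)})\,dy . \tag{3.7}$$

Here $h_\emptyset$ is a probability density in $y$, and $N!/(N-n)!\ge(N/2)^n$. By (3.6), the right side is at most $8^{-n}\exp(n)<0.34$.

The event $\mathcal F$ holds if $g_0,g_{\pi(1)},\dots,g_{\pi(n)}$ all have norm at most $R$. By Markov's inequality, it fails with probability at most $(n+1)M/R^2\le0.01$. Thus the success probability in (3.5) is at most $0.35$, for every admissible $\gamma$.

It remains to remove the noise. Let $G$ be the matrix with columns $g_i$, and obtain $G'$ by adding $(\gamma/\xi_1)g_0$ to column $\pi(1)$. The data (3.5) are exactly $G'x$. As $\gamma\to0$, the rounded versions of $G$ and $G'$ coincide with probability tending to one. Also, the law of $(G',\pi)$ tends to that of $(G,\pi)$ in total variation, since only the variance of one column changes.

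Hence the success probability in (3.5) tends to the success probability for noiseless data. The latter is at most $0.35$, which proves Theorem 3.1. □

### 3.3 Query complexity on sparse classes

Fix $\delta$, and let $A$ be as in Theorem 2.1. For given $M$ and $N$, let $Q_{\rm col}(n,L)$ be the least $T$ with the following property. For every precision $b$, some quantum algorithm with $T$ column queries returns an $n$-sparse $\hat x$ satisfying (2.2) with probability at least $2/3$, for all $\Phi$ with $\delta_{An}\le\delta$, all $f$ and all $x\in X_{n,L}$. Define $Q_{\rm ent}(n,L)$ in the same way for entry queries.

**Theorem 3.2** *There is a constant $C_3$ such that the following statements hold whenever $N\ge C_3n$ and $M\ge C_3n\log(N/n)$.*

(i) *For all $1\le L\le n$,*
$$Q_{\rm col}(n,L)\asymp\min\{N,\sqrt{NnL}\}.$$

(ii) *We have*
$$n\sqrt N+n^2\lesssim Q_{\rm ent}(n,n)\lesssim n\sqrt N+nM .$$
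*In particular, $Q_{\rm ent}(n,n)\asymp n\sqrt N$ if $M\le\sqrt N$.*

(iii) *If $M\ge C_3(n\log N)^2$, then already $Q_{\rm ent}(n,1)\gtrsim n\sqrt N$.*

We use three known facts in the proof.

- If $M\ge Cn\log(N/n)$ and $N\ge Cn$ with $C=C(A,\delta)$, an $M\times N$ matrix with independent $N(0,1/M)$ entries has $\delta_{An}\le\delta/2$ with probability at least $0.99$ [20].
- Computing the parity of $m$ bits with bounded error needs at least $m/2$ quantum queries [21].
- Ambainis's bound [22] concerns a relation between the $0$-inputs and the $1$-inputs of a partial Boolean function. Suppose that each input has at least $m$ partners. Let $\ell_{Z,p}$ count the partners of $Z$ that differ from it at position $p$. If $\ell_{Z,p}\ell_{Z',p}\le\ell$ whenever partners $Z,Z'$ differ at $p$, then $\Omega(m/\sqrt\ell)$ queries are needed.

*Proof* The upper bounds follow from Theorem 2.1 and from the possibility of reading all $N$ columns.

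(i) Put $w:=\lfloor n/L\rfloor$ and $n':=wL\ge n/2$. Draw $\Phi$ and $x\in X_{n,L}$ as in Theorem 3.1, with $n'$ in place of $n$. Let $\tilde\Phi$ be $\Phi$ rounded to the grid $2^{-b}\mathbb Z\cap[-2,2]$, and run an algorithm satisfying (2.2) on $\tilde\Phi$ and $f=\Phi x$.

With probability at least $0.99$ we have $\delta_{An}(\Phi)\le\delta/2$. On this event $\tilde\Phi-\Phi$ tends to zero uniformly as $b\to\infty$. For large $b$ we therefore have $\delta_{An}(\tilde\Phi)\le\delta$, and (2.2) together with the RIP gives $\|\hat x-x\|<\varepsilon^L/4$.

Rounding the entries of $\hat x$ to $\{0,\varepsilon,\dots,\varepsilon^L\}$ thus recovers $x$ with probability at least $0.99\cdot2/3>1/2$. Theorem 3.1 gives the lower bound, because the subtracted term $n'$ is absorbed when $C_3$ is large.

(ii) The proof of (i) applies to entry queries as well, and gives $Q_{\rm ent}(n,n)\gtrsim\min\{N,n\sqrt N\}$. It suffices to add the bound $Q_{\rm ent}(n,n)\gtrsim n^2$, since $n^2\ge n\sqrt N$ whenever $n\sqrt N\ge N$.

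Fix an $(M-n)\times(N-n)$ matrix $\Phi_0$ with dyadic entries and $\delta_{An}\le\delta$. For $Z\in\{0,1\}^{n\times n}$ put

$$\Phi:=\begin{pmatrix}\mathrm{Id}+tZ&0\\0&\Phi_0\end{pmatrix},\qquad f:=\begin{pmatrix}f'\\0\end{pmatrix},\qquad f'_j:=4^{-j}.$$

Choose the dyadic number $t>0$ so small that, for every $Z$, we have $\delta_{An}(\Phi)\le\delta$ and the vector $x':=(\mathrm{Id}+tZ)^{-1}f'$ satisfies $x'_j>\sum_{i>j}x'_i$ for all $j\le n$. Then the subset sums of the entries of $x'$ are distinct.

Since $\sigma_n(f)=0$, a successful run returns $(x',0)$. This determines $Zx'=(f'-x')/t$, and hence every row of $Z$. In particular, it determines the parity of the $n^2$ bits of $Z$. An entry query to $\Phi$ can be simulated by two queries to $Z$, so at least $n^2/4$ entry queries are needed.

(iii) We use the polynomial matrices of DeVore [23]. Let $q$ be the least power of $4$ with $q\ge An\log_2N/\delta$. To each polynomial over $\mathbb F_q$ of degree at most $\log_2N$, associate the indicator of its graph in $\mathbb F_q^2$, multiplied by $q^{-1/2}$. For large $C_3$ we have $q^2\le M$, and we pad these columns with zeros.

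Select $N$ polynomials by going through their classes modulo constants one after another, starting with the constants. Each row then has at most $\lceil N/q\rceil$ nonzero entries. The columns have norm one and mutual inner products at most $\log_2N/q$, so $\delta_{An}\le\delta$.

Mark $n$ columns belonging to constant polynomials. Their supports are disjoint. Let $f$ be their sum, and take as inputs all column permutations of this matrix. By (2.2) and the RIP, a successful run finds the positions of the marked columns. It therefore computes the parity of the number of marked columns among the first $\lfloor N/2\rfloor$ positions.

Call two inputs partners if they differ by exchanging a marked column with an unmarked column in the other half. Each input has at least $nN/4$ partners, all of the opposite parity.

Suppose that partners $Z,Z'$ differ at an entry $p$, and that the column containing $p$ is marked in $Z$ and unmarked in $Z'$. If $Z_p\ne0$, then $\ell_{Z,p}\le N$ and $\ell_{Z',p}\le1$, because the marked columns have disjoint supports. If $Z_p=0$, then $\ell_{Z,p}\le\lceil N/q\rceil$ and $\ell_{Z',p}\le n$. In both cases the product is at most $2N$. Ambainis's bound gives $\Omega(nN/\sqrt N)=\Omega(n\sqrt N)$. □

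The lower bounds in Theorem 3.2 remain valid if the constant in (2.2) is replaced by any larger one. For $M\asymp n\log(N/n)$, the two sides of (ii) differ by at most a factor of order $\log(N/n)$, also when $M>\sqrt N$.

Two cases are not settled here. We do not know the sharp dependence of the entry complexity on $M$ when $M$ is much larger than both $n$ and $\sqrt N$. For signals with comparable nonzero entries, we have proved the entry lower bound $n\sqrt N$ only for $M\gtrsim(n\log N)^2$.
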